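\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\nx}{n_{\mathrm{x}}}
\newcommand{\nuu}{n_{\mathrm{u}}}
\newcommand{\nw}{n_{\mathrm{w}}}
\newcommand{\ro}[2]{[\![#1]\!]_{#2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
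\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Stochastic Predictive Control from Finite Input--Output Data:\\
The Design Ellipsoid Need Not Contain the True System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study predictive control of stochastic linear systems whose matrices depend affinely on $n_\vartheta$ unknown parameters, identified from one open-loop trajectory with noisy outputs. The D2PC scheme of Balim, Carron, Zeilinger and K\"ohler ensures recursive feasibility, chance constraint satisfaction and an average cost bound, provided that the noise is Gaussian with known covariance bounds and the true parameter lies in a given ellipsoid. Covering the true parameter takes a squared radius of order $n_\vartheta$. We show that coverage is unnecessary, because it suffices to bound the rank-one contrasts of the estimation error. We construct a radius such that, with prescribed probability $\delta$, every admissible and initially feasible design has all three guarantees. This holds at every data length with nonsingular Fisher information and with unknown noise covariances. It requires a known compact convex parameter set, and temporally independent noise with a known bound on its standardized eighth moments. For stable, identifiable, sufficiently excited models and the Gaussian maximum likelihood estimate, the squared radius is asymptotically at most $\kappa\,(10(\nx+\nuu)+4\log\frac1{1-\delta}+7)$, regardless of $n_\vartheta$. Here $\nx$ and $\nuu$ are the state and input dimensions, and $\kappa$ is a kurtosis constant equal to one for Gaussian noise. For Gaussian noise and $\delta\ge1/2$, this order of the limiting radius is optimal in the worst case over models. The online problem keeps its form, while the radius requires a nonconvex offline maximization.
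\end{abstract}

\noindent\textbf{Keywords:} stochastic model predictive control (MPC); data-driven control; finite-data guarantees; robust control; identification for control

\section{Introduction}
A controller designed from data must tolerate the error in the identified model. The usual approach is to build a confidence set for the parameters and to design for every model in it. Balim, Carron, Zeilinger and K\"ohler~\cite{balim} carry this out for structured linear systems with noisy outputs, in a framework called D2PC. Their main theorem~\cite[Sec.~6.5]{balim} gives recursive feasibility, chance constraint satisfaction and an average cost bound in closed loop. It assumes Gaussian noise, known upper bounds on the noise covariances, and an ellipsoid that contains the true parameter. The ellipsoid is justified only asymptotically, and finite data and non-Gaussian noise are left open in~\cite[Sec.~8]{balim}.

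The ellipsoid is also large. Its squared radius is the quantile $\chi^2_{n_\vartheta}(\delta)$, and the number of parameters $n_\vartheta$ can reach $\nx(\nx+\nuu)$. A sharper confidence bound cannot change this, since the quantile is asymptotically exact. We first recall related results.

\textbf{Uncertainty bounds from finite data:}
With exact state measurements and no structural constraints, the least-squares error can be bounded in operator norm with a squared radius of order $\nx+\nuu$, see~\cite{dean} and~\cite[Sec.~IV-D]{simpson}. These bounds use the Kronecker structure of the information matrix, which structural constraints and measurement noise destroy in general. Simpson et al.~\cite{simpson} treat structured models with state measurements and sub-Gaussian noise, and their squared radius grows linearly in $n_\vartheta$. Sign-perturbed sums give exact confidence regions under symmetric noise~\cite{sps,szent}, and error bounds for partially observed systems with sub-Gaussian noise appear in~\cite{petreczky}.

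\textbf{Stochastic predictive control with uncertain models:}
Indirect feedback~\cite{hewing} yields closed-loop chance constraints under unbounded noise, and it extends to sub-Gaussian noise for a known model~\cite{ao}. Parametric uncertainty is treated in~\cite{arcari}, and for ARX systems with sub-Gaussian noise in~\cite{teutsch}. Like~\cite{balim}, both works start from a set that contains the true parameter. The multi-step approach of~\cite{multistep} tightens constraints directly from a Gaussian description of the parameter error, and it concerns finite-horizon predictions.

\textit{Contribution:}
We prove the conclusions of the main theorem of~\cite{balim} from finite data, for unknown covariances and non-Gaussian noise. The design ellipsoid can be much smaller than a confidence ellipsoid.
\begin{itemize}
\item Section~\ref{sec:setup} states the model and the noise assumption.
\item Section~\ref{sec:id} locates the parameters in a coarse set.
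\item Section~\ref{sec:uq} bounds all rank-one contrasts of the estimation error from finite data, for an arbitrary error covariance. Under standard regularity conditions, the limiting squared radius is $O(\kappa(\nx+\nuu+\log\frac1{1-\delta}))$.
\item Section~\ref{sec:robust} shows that this bound transfers the design inequalities of D2PC to the true system, even if that system lies outside the ellipsoid.
\item Section~\ref{sec:mpc} proves the closed-loop guarantees. The main result is Theorem~\ref{thm:main}.
\item Section~\ref{sec:case} gives a worst-case lower bound on the radius, matching in order for Gaussian noise. It also gives an example in which the required data length drops from quadratic to linear in the dimension.
\item Section~\ref{sec:conclusion} lists the remaining limitations.
\end{itemize}
The controller and the optimization problem are those of~\cite{balim}. Further credit is given in the discussions that close the sections.

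\textit{Notation:}
We write $\|x\|_P^2=x^\top Px$, $(x)_+=\max\{x,0\}$, and $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms. The coordinate vectors are $e_k$, and $\mathrm e$ is Euler's number. The quantile functions of the standard normal law and of the chi-squared law with $k$ degrees of freedom are $\Phi^{-1}$ and $\chi^2_k(\cdot)$. The symbols $O_{\mathrm P}$ and $o_{\mathrm P}$ denote orders in probability as the data length $T$ tends to infinity for a fixed model.

\section{Problem Setup}\label{sec:setup}
Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=A(\vartheta)x_t+B(\vartheta)u_t+Ew_t,\qquad y_t=Cx_t+v_t,\qquad
\begin{bmatrix}w_t\\v_t\end{bmatrix}=\diag(Q(\eta),R(\eta))^{1/2}d_t,
\end{equation}
with $x_t\in\R^{\nx}$, $u_t\in\R^{\nuu}$ and $w_t\in\R^{\nw}$. Put $n=\nx+\nuu$. The parametrization is that of~\cite{balim}:
\begin{equation}
[A(\vartheta),\,B(\vartheta)]=[A_0,\,B_0]+ED(\vartheta),\qquad D(\vartheta)\in\R^{\nw\times n},\qquad \mathrm{vec}\,D(\vartheta)=J\vartheta .
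\end{equation}
The matrices $A_0,B_0,C,E$ and $J\ne0$ are known, and $E$ has full column rank, so that $\nw\le\nx$. The parameter $\theta=(\vartheta,\eta)$ ranges over a known compact convex set $\Theta\subset\R^{n_\theta}$ with nonempty interior. Its true value is $\theta^\star=(\vartheta^\star,\eta^\star)\in\Theta$. The component $\eta$ is absent if the covariances are known.

The data are the outputs $Y=(y_1,\dots,y_T)$ for a deterministic input sequence and the initial state $x_0=\bar x(\theta)+F(\theta)d_{-1}$. The maps $Q,R,\bar x,F$ are known and smooth near $\Theta$, with $Q,R\succ0$.

\begin{assumption}[Noise]\label{as:noise}
The vectors $d_{-1},d_0,d_1,\dots$ are independent, with zero mean and identity covariance. Constants $1\le\kappa\le\bar\kappa$ are known such that, for all $t$, all vectors $g$ and all symmetric $M$, the variable $X=g^\top d_t+d_t^\top Md_t-\tr M$ satisfies
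\[
\E X^2\le\kappa\,(\|g\|^2+2\|M\|_{\mathrm F}^2),\qquad \E X^4\le\bar\kappa\,(\|g\|^2+2\|M\|_{\mathrm F}^2)^2 .
\]
\end{assumption}

\begin{remark}[Admissible Noise]
Any known bound on $\sup_t\E\|d_t\|^8$ provides such constants, so the noise may be skewed and heavy-tailed. Gaussian noise has $\kappa=1$ and $\bar\kappa=15$. If $d_t$ has independent entries with fourth moments at most $\mu_4$, then $\kappa=(\mu_4+1)/2$ is valid in every dimension.
\end{remark}

The controller acts on a new run of~\eqref{eq:sys} with parameter $\theta^\star$, independent of the data. The initial state of this run has known mean $\mu_{\mathrm x,0}$ and covariance at most $\Sigma_{\mathrm x,0}$. Its noise vectors $d_t$ have zero mean and identity covariance, and are independent of each other and of the initial state. The requirements are
\begin{gather}
\Pr\Big[h_j^\top\begin{bmatrix}x_t\\u_t\end{bmatrix}\le1\Big]\ge p_j\quad\text{for all $j$ and all }t\in\N,\label{eq:chance}\\
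\lim_{k\to\infty}\frac1k\sum_{t=0}^{k-1}\E\big[\|x_t\|_{Q_{\mathrm c}}^2+\|u_t\|_{R_{\mathrm c}}^2\big]\le\gamma^2,\label{eq:cost}
\end{gather}
with finitely many constraints, $p_j\in[1/2,1)$, $Q_{\mathrm c}\succeq0$ and $R_{\mathrm c}\succ0$. Both requirements are conditional on the data. They should hold with probability at least $\delta\in(0,1)$ over the data. We speak of the \emph{Gaussian case} if the noise and the initial states of both runs are known to be Gaussian, and we then take $\kappa=1$.

\section{Parameter Identification}\label{sec:id}
This section constructs a coarse set that contains $\theta^\star$. It serves only to bound remainder terms and the noise covariances.

Let $d=(d_{-1},\dots,d_T)$. If $\theta$ generates the data, then $Y=m(\theta)+G(\theta)d$ for known smooth maps $m$ and $G$, and $S=GG^\top\succeq I\otimes R\succ0$. We write $\Pr_\theta$ and $\E_\theta$ in this situation, for any noise law that satisfies Assumption~\ref{as:noise}. Whatever that law is, we use the Gaussian log-likelihood $\ell$ and the Gaussian Fisher information $H$:
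\begin{equation}
\ell(\theta)=-\tfrac12\log\det S-\tfrac12\|Y-m\|_{S^{-1}}^2,\qquad
\|\dot\theta\|_{H(\theta)}^2=\|\dot m\|_{S^{-1}}^2+\tfrac12\tr\big((S^{-1}\dot S)^2\big).
\end{equation}
Here $\dot m$ and $\dot S$ are the derivatives at $\theta$ in the direction $\dot\theta$. The quantity $\KL(\theta,\tau)=\E_\theta[\ell(\theta)-\ell(\tau)]$ depends only on two moments of $Y$. It therefore equals the Kullback--Leibler divergence of the two Gaussian models.

\begin{assumption}\label{as:info}
$H(\theta)\succ0$ for all $\theta\in\Theta$.
\end{assumption}

For symmetric $M$, put $X(g,M)=g^\top d+d^\top Md-\tr M$. Differentiation shows that, under $\Pr_\theta$,
\begin{equation}\label{eq:score}
\dot\theta^\top\nabla\ell(\theta)=X(g,M),\quad g=G^\top S^{-1}\dot m,\quad M=\tfrac12G^\top S^{-1}\dot SS^{-1}G,\quad \|g\|^2+2\|M\|_{\mathrm F}^2=\|\dot\theta\|_H^2 .
\end{equation}
Partition $g$ and $M$ into blocks $g_t$ and $M_{ts}$ according to $d$. Let $U$ be twice the strictly lower block-triangular part of $M$, with block rows $U_t$. Then
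\begin{equation}\label{eq:mart}
X(g,M)=\sum_t\Delta_t,\qquad \Delta_t=(g_t+U_td)^\top d_t+d_t^\top M_{tt}d_t-\tr M_{tt}.
\end{equation}
We set $\omega_t^2=\|g_t\|^2+\|U_t\|_{\mathrm F}^2+2\|M_{tt}\|_{\mathrm F}^2$, so that $\sum_t\omega_t^2=\|g\|^2+2\|M\|_{\mathrm F}^2$.

\begin{lemma}\label{lem:var}
Under Assumption~\ref{as:noise}, $\E X(g,M)^2\le\kappa(\|g\|^2+2\|M\|_{\mathrm F}^2)$ for all $g$ and all symmetric $M$.
\end{lemma}
\begin{proof}
The vector $U_td$ depends only on the $d_s$ with $s<t$, so the $\Delta_t$ are martingale differences. Assumption~\ref{as:noise}, applied conditionally, gives $\E\Delta_t^2\le\kappa\omega_t^2$. Sum over $t$.
\end{proof}

We split the risk using $\varepsilon_0=(1-\delta)/(4T^{1/4})$ and $\varepsilon_1=1-\delta-3\varepsilon_0>0$. Let $\Lambda\ge1$ be the least number with $S(\theta)\preceq\Lambda S(\tau)$ for all $\theta,\tau\in\Theta$. Let $\hat\theta=(\hat\vartheta,\hat\eta)\in\Theta$ be any estimate. The set $\cC$ consists of $\hat\theta$ and all $\theta\in\Theta$ that pass the two tests
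\begin{equation}\label{eq:tests}
\frac1{\mathrm{vol}\,\Theta}\int_\Theta(\ell(\tau)-\ell(\theta))_+\,\mathrm d\tau\le\frac{\kappa\Lambda}{2\varepsilon_0},\qquad
\|\nabla\ell(\theta)\|_{H(\theta)^{-1}}^2\le\frac{\kappa n_\theta}{\varepsilon_0}.
\end{equation}

\begin{proposition}\label{prop:coarse}
Under Assumptions~\ref{as:noise} and~\ref{as:info}, $\Pr_{\theta^\star}[\theta^\star\notin\cC]\le2\varepsilon_0$.
\end{proposition}
\begin{proof}
Write $\theta=\theta^\star$ and fix $\tau$. Let $z=m(\theta)-m(\tau)$, and let $\lambda_i\in(0,\Lambda]$ be the eigenvalues of $S(\tau)^{-1}S(\theta)$. Then $\ell(\tau)-\ell(\theta)=X(g,M)-\KL(\theta,\tau)$, where
\begin{gather*}
g=-G(\theta)^\top S(\tau)^{-1}z,\qquad M=\tfrac12G(\theta)^\top\big(S(\theta)^{-1}-S(\tau)^{-1}\big)G(\theta),\\
2\KL(\theta,\tau)=\|z\|_{S(\tau)^{-1}}^2+\sum_i(\lambda_i-1-\log\lambda_i).
\end{gather*}
We have $\|g\|^2\le\Lambda\|z\|^2_{S(\tau)^{-1}}$ and $2\|M\|_{\mathrm F}^2=\frac12\sum_i(\lambda_i-1)^2$. Moreover, $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2\Lambda)$ on $(0,\Lambda]$. Lemma~\ref{lem:var} thus gives $\E X(g,M)^2\le2\kappa\Lambda\KL(\theta,\tau)$.

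Since $(x-k)_+\le x^2/(4k)$ for $k>0$, we obtain $\E(\ell(\tau)-\ell(\theta))_+\le\kappa\Lambda/2$. This also holds if the divergence is zero, because then $\ell(\tau)=\ell(\theta)$. Next,~\eqref{eq:score} and Lemma~\ref{lem:var} give $\E\|\nabla\ell(\theta)\|^2_{H(\theta)^{-1}}\le\kappa n_\theta$. By Markov's inequality, each test fails with probability at most $\varepsilon_0$.
\end{proof}

\textit{Discussion:}
Using the Gaussian likelihood for non-Gaussian noise is standard in prediction error methods~\cite{ljung}. The first test removes distant stationary points, and the second is a score test. Proposition~\ref{prop:coarse} puts no condition on $\hat\theta$. It therefore covers the Expectation-Maximization algorithm of~\cite{balim} even when that algorithm stops at a local maximum.

\section{Uncertainty Quantification}\label{sec:uq}
We first introduce the seminorm that governs the control design. We then bound the estimation error in it and determine the size of the bound.

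\subsection{Rank-One Contrasts}
For $a\in\R^{\nw}$ and $b\in\R^n$, put $\varphi(a,b)=J^\top(b\otimes a)$, so that $\varphi(a,b)^\top z=a^\top D(z)b$. We call these vectors \emph{rank-one contrasts}. They are closed under scalar multiplication. For $\Sigma\succ0$, define the seminorm
\begin{equation}\label{eq:seminorm}
\ro{z}{\Sigma}=\sup_{\varphi(a,b)\ne0}\frac{|a^\top D(z)b|}{\|\varphi(a,b)\|_\Sigma}\ \le\ \|z\|_{\Sigma^{-1}} .
\end{equation}
For $\varepsilon\in(0,1)$, define
\begin{equation}\label{eq:psi}
\psi(\varepsilon)=\min_{q=1,2,\dots}\ \frac{2q}{\mathrm e}\Big(\frac{2N_q}{\varepsilon}\Big)^{1/q},\qquad N_q=\binom{\nw+q-1}{q}\binom{n+q-1}{q}.
\end{equation}
This function depends on neither $J$ nor $\Sigma$.

\begin{lemma}\label{lem:rankone}
Let $z$ be a random vector and $\cG$ an event such that $\E[1_\cG\exp(\varphi^\top z)]\le\exp(\|\varphi\|_\Sigma^2/2)$ for all rank-one contrasts $\varphi$. Then $\Pr[\cG,\ \ro{z}{\Sigma}^2>\psi(\varepsilon)]\le\varepsilon$. Moreover,
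\begin{equation}\label{eq:psibound}
\psi(\varepsilon)\le5(\nw+\nx+\nuu)+4\log(1/\varepsilon)+7 .
\end{equation}
\end{lemma}
\begin{proof}
\textit{One contrast:} For $\lambda>0$, we have $x^{2q}\le(2q/(\mathrm e\lambda))^{2q}(\mathrm e^{\lambda x}+\mathrm e^{-\lambda x})$. The choice $x=\varphi^\top z/\|\varphi\|_\Sigma$, $\lambda=\sqrt{2q}$ gives
\begin{equation}\label{eq:weak}
\E[1_\cG(\varphi^\top z)^{2q}]\le2(2q/\mathrm e)^q\|\varphi\|_\Sigma^{2q}.
\end{equation}

\textit{All contrasts:} The polynomial $1_\cG\,(a^\top D(z)b)^q$ is homogeneous of degree $q$ in $a$ and in $b$ separately. It thus equals $\pi(a,b)^\top Z$, where $\pi(a,b)$ lists the $N_q$ monomials of this type and $Z$ is a random coefficient vector. The matrix $\Xi=\E ZZ^\top$ is finite, by~\eqref{eq:weak} applied to the entries of $D(z)$. Almost surely $Z$ lies in the range of $\Xi$. The Cauchy--Schwarz inequality and~\eqref{eq:weak} then give, for all $a,b$ simultaneously,
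\[
1_\cG\,(a^\top D(z)b)^{2q}\le\|\pi(a,b)\|_\Xi^2\;Z^\top\Xi^\dagger Z\le2(2q/\mathrm e)^q\,\|\varphi(a,b)\|_\Sigma^{2q}\;Z^\top\Xi^\dagger Z ,
\]
where $\Xi^\dagger$ is the pseudoinverse. Since $\E Z^\top\Xi^\dagger Z=\operatorname{rank}\Xi\le N_q$, we get $\E[1_\cG\ro{z}{\Sigma}^{2q}]\le2N_q(2q/\mathrm e)^q$. Markov's inequality with the minimizing $q$ proves the first claim.

\textit{Size of $\psi$:} The binomial series gives $\binom{k+q-1}{q}x^q\le(1-x)^{-k}$ for $x\in(0,1)$. With $x=2^{-1/2}$, we find $N_q\le2^q(2+\sqrt2)^{\nw+n}$. Note that $\log(2+\sqrt2)<5/4$. For $q=\lceil\frac54(\nw+n)+\log(2/\varepsilon)\rceil$, it follows that $(2N_q/\varepsilon)^{1/q}\le2\mathrm e$. Hence $\psi(\varepsilon)\le4q$, which implies~\eqref{eq:psibound}.
\end{proof}

\subsection{A Finite-Data Radius}
Let $\Pi$ be the projection $\theta\mapsto\vartheta$, and define
\[
\Sigma(\theta)=\Pi H(\theta)^{-1}\Pi^\top,\qquad s(\theta)=\Pi H(\theta)^{-1}\nabla\ell(\theta),\qquad \zeta(\theta)=\Sigma(\theta)^{-1/2}s(\theta).
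\]
The scoring step $s(\theta^\star)$ is the leading term of the maximum likelihood error. For a unit vector $e$, the variable $e^\top\zeta(\theta)$ has the form~\eqref{eq:score} with $\dot\theta=H^{-1}\Pi^\top\Sigma^{-1/2}e$ and $\|\dot\theta\|_H=1$. Let $\omega(\theta)$ be the largest of the associated numbers $\|U\|$ and $\omega_t$, over all $t$ and all $e$ of the form $e_k$ or $(e_k\pm e_l)/\sqrt2$ with $k<l$. This number does not depend on $Y$. Put
\begin{equation}\label{eq:r}
r(\theta)^2=\sigma(\theta)^2\,\psi(\varepsilon_1),\qquad \sigma(\theta)^2=\kappa+4\bar\kappa\,n_\vartheta\,\omega(\theta)/\sqrt{\varepsilon_0}.
\end{equation}

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:noise} and~\ref{as:info}, for all $\theta\in\Theta$,
\begin{equation}\label{eq:crit}
\Pr\nolimits_\theta\big[\ro{s(\theta)}{\Sigma(\theta)}>r(\theta)\big]\le\varepsilon_0+\varepsilon_1 .
\end{equation}
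\end{lemma}
\begin{proof}
\textit{Exponential bound:} By~\eqref{eq:mart}, $\zeta=\sum_t\zeta_t$ for vector martingale differences $\zeta_t$. Let $\E_t$ denote expectation given all $d_s$ with $s<t$, and put
\[
V=\tfrac13\sum_t\zeta_t\zeta_t^\top+\tfrac23\sum_t\E_t\zeta_t\zeta_t^\top,\qquad \cG=\{V\preceq\sigma^2I\}.
\]
We use Delyon's inequality $\exp(x-x^2/6)\le1+x+x^2/3$, $x\in\R$~\cite{delyon}. It holds because the logarithm of the right side divided by the left vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. For a vector $\lambda$ and $x=\lambda^\top\zeta_t$, it gives $\E_t\exp(x-x^2/6)\le\exp(\E_tx^2/3)$. Iterating yields $\E\exp(\lambda^\top\zeta-\lambda^\top V\lambda/2)\le1$, and therefore
\[
\E[1_\cG\exp(\lambda^\top\zeta)]\le\exp(\sigma^2\|\lambda\|^2/2).
\]
Lemma~\ref{lem:rankone} with $z=s/\sigma$ gives $\Pr[\cG,\ \ro{s}{\Sigma}>r]\le\varepsilon_1$.

\textit{Probability of $\cG$:} Lemma~\ref{lem:var} gives $\E V=\Cov\zeta\preceq\kappa I$. Fix one of the vectors $e$ in the definition of $\omega$. Then $\Delta_t=e^\top\zeta_t$, $\sum_t\omega_t^2=1$, and
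\[
e^\top Ve=V_1+\tfrac13V_2,\qquad V_1=\sum_t\E_t\Delta_t^2,\qquad V_2=\sum_t(\Delta_t^2-\E_t\Delta_t^2).
\]
Let $\tilde g_t=\E[d_t\,d_t^\top M_{tt}d_t]$. Bessel's inequality gives $\|\tilde g_t\|^2\le\Var(d_t^\top M_{tt}d_t)\le2\kappa\|M_{tt}\|_{\mathrm F}^2$, so $\|g+\tilde g\|^2\le2\kappa$. Up to a deterministic constant, $V_1=\|g+\tilde g+Ud\|^2$. Since $\|U\|\le\omega$ and $\|U\|_{\mathrm F}\le1$, Lemma~\ref{lem:var} gives
\[
\Var V_1\le\kappa\big(4\|U^\top(g+\tilde g)\|^2+2\|U^\top U\|_{\mathrm F}^2\big)\le10\kappa^2\omega^2 .
\]
The same lemma gives $\Var\|g_t+U_td\|^2\le\kappa(4\|g_t\|^2\|U_t\|_{\mathrm F}^2+2\|U_t\|_{\mathrm F}^4)\le2\kappa\omega_t^4$. Thus
\[
\E\Delta_t^4\le\bar\kappa\,\E\big(\|g_t+U_td\|^2+2\|M_{tt}\|_{\mathrm F}^2\big)^2\le\bar\kappa(1+2\kappa)\omega_t^4,
\qquad \Var V_2\le\sum_t\E\Delta_t^4\le3\bar\kappa^2\omega^2 .
\]
The standard deviation of $e^\top Ve$ is therefore at most $(\sqrt{10}+1/\sqrt3)\bar\kappa\omega\le4\bar\kappa\omega$. Each entry of $V$ is such a form or half the difference of two. Hence $\E\|V-\E V\|_{\mathrm F}^2\le(4\bar\kappa n_\vartheta\omega)^2$, and Markov's inequality gives $\Pr[\cG]\ge1-\varepsilon_0$.
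\end{proof}

In the Gaussian case, the law $\Pr_\theta$ is known. We then replace~\eqref{eq:r} by the smallest $r(\theta)$ that satisfies~\eqref{eq:crit}, which is no larger. In either case, we set $\hat\Sigma=\Sigma(\hat\theta)$ and define the radius and the design ellipsoid by
\begin{align}
\hat\beta&=\sup_{\theta=(\vartheta,\eta)\in\cC}\Big\{\|\Sigma(\theta)^{1/2}\hat\Sigma^{-1/2}\|\,r(\theta)+\|\vartheta+s(\theta)-\hat\vartheta\|_{\hat\Sigma^{-1}}\Big\},\label{eq:beta}\\
\cE&=\{\vartheta\in\R^{n_\vartheta}\mid\|\vartheta-\hat\vartheta\|_{\hat\Sigma^{-1}}\le\hat\beta\}.\label{eq:ell}
\end{align}
We also set $\hat Q=\hat\lambda Q(\hat\eta)$ and $\hat R=\hat\lambda R(\hat\eta)$, where $\hat\lambda$ is the least factor with $Q(\eta)\preceq\hat Q$ and $R(\eta)\preceq\hat R$ on $\cC$. Both $\hat\beta$ and $\hat\lambda$ are finite by compactness.

\begin{proposition}\label{prop:finite}
Under Assumptions~\ref{as:noise} and~\ref{as:info}, with probability at least $\delta$,
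\begin{equation}\label{eq:event}
\ro{\vartheta^\star-\hat\vartheta}{\hat\Sigma}\le\hat\beta,\qquad Q(\eta^\star)\preceq\hat Q,\qquad R(\eta^\star)\preceq\hat R .
\end{equation}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:coarse} and~\eqref{eq:crit}, the events $\theta^\star\in\cC$ and $\ro{s(\theta^\star)}{\Sigma(\theta^\star)}\le r(\theta^\star)$ hold together with probability at least $1-3\varepsilon_0-\varepsilon_1=\delta$. The covariance bounds then hold by definition. By the triangle inequality and~\eqref{eq:seminorm},
\[
\ro{\vartheta^\star-\hat\vartheta}{\hat\Sigma}\le\ro{s(\theta^\star)}{\hat\Sigma}+\|\vartheta^\star+s(\theta^\star)-\hat\vartheta\|_{\hat\Sigma^{-1}}\le\hat\beta .
\]
The last step uses $\|\varphi\|_{\Sigma}\le\|\Sigma^{1/2}\hat\Sigma^{-1/2}\|\,\|\varphi\|_{\hat\Sigma}$.
\end{proof}

\subsection{Size of the Radius}
The following conditions are needed only to bound $\hat\beta$.

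\begin{assumption}[Regularity]\label{as:reg}
The matrix $A(\vartheta)$ is Schur stable on $\Theta$, the input sequence is bounded, $\theta^\star$ is interior to $\Theta$, and $\hat\theta$ maximizes $\ell$ over $\Theta$. Moreover, for every $\varrho>0$,
\[
\liminf_{T\to\infty}\tfrac1T\lambda_{\min}(H(\theta^\star))>0,\qquad
\liminf_{T\to\infty}\ \inf_{\theta\in\Theta,\ \|\theta-\theta^\star\|\ge\varrho}\tfrac1T\KL(\theta^\star,\theta)>0 .
\]
\end{assumption}

\begin{proposition}\label{prop:size}
Under Assumptions~\ref{as:noise}--\ref{as:reg}, $\hat\lambda=1+o_{\mathrm P}(1)$, and the choice~\eqref{eq:r} gives
\begin{equation}\label{eq:size}
\hat\beta^2=\kappa\,\psi(1-\delta)+O_{\mathrm P}(T^{-1/4}).
\end{equation}
In the Gaussian case,
\begin{equation}\label{eq:sizeG}
\hat\beta^2\le\min\{\psi(1-\delta),\,\chi^2_{n_\vartheta}(\delta)\}+o_{\mathrm P}(1),
\end{equation}
and $\|\vartheta^\star-\hat\vartheta\|^2_{\hat\Sigma^{-1}}$ converges in law to a chi-squared variable with $n_\vartheta$ degrees of freedom.
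\end{proposition}
\begin{proof}
Let $\bar\ell=\E_{\theta^\star}\ell$. We use the uniform estimates and the neighborhood $\cU$ of $\theta^\star$ from Lemma~\ref{lem:aux} in the appendix.

\textit{Consistency:} Fix $\varrho>0$. For some $c>0$ and all large $T$, we have $\bar\ell(\theta)\le\bar\ell(\theta^\star)-3cT$ whenever $\|\theta-\theta^\star\|\ge\varrho$. On a small fixed ball around $\theta^\star$, we have $\bar\ell(\tau)\ge\bar\ell(\theta^\star)-cT$. Since $\sup_\Theta|\ell-\bar\ell|=O_{\mathrm P}(\sqrt T)$, with probability tending to one $\ell(\tau)-\ell(\theta)\ge cT$ for all such pairs. The first threshold in~\eqref{eq:tests} is $O(T^{1/4})$, so all these $\theta$ fail the first test. The maximizer $\hat\theta$ always passes it. Hence $\sup_{\theta\in\cC}\|\theta-\theta^\star\|=o_{\mathrm P}(1)$. With probability tending to one, $\hat\theta$ is interior and $\nabla\ell(\hat\theta)=0$, so every point of $\cC$ passes both tests.

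\textit{Rate:} We have $\nabla\bar\ell(\theta^\star)=0$ and $\nabla^2\bar\ell(\theta^\star)=-H(\theta^\star)$, and the third derivatives of $\bar\ell$ are $O(T)$. Thus $\|\nabla\bar\ell(\theta)\|\ge c'T\|\theta-\theta^\star\|$ near $\theta^\star$, for some $c'>0$. The second test gives $\|\nabla\ell\|=O(T^{5/8})$ on $\cC$, and $\|\nabla\ell-\nabla\bar\ell\|=O_{\mathrm P}(\sqrt T)$ uniformly. Therefore $\sup_{\theta\in\cC}\|\theta-\theta^\star\|=O_{\mathrm P}(T^{-3/8})$.

\textit{Remainder:} For $\theta\in\cC$ and $\tau$ on the segment from $\hat\theta$ to $\theta$, it follows that $\|\nabla^2\ell(\tau)+H(\theta)\|=O_{\mathrm P}(T^{5/8})$. Integrating along the segment gives, uniformly on $\cC$,
\[
\vartheta+s(\theta)-\hat\vartheta=\Pi H(\theta)^{-1}\big(\nabla\ell(\theta)+H(\theta)(\theta-\hat\theta)\big)=O_{\mathrm P}(T^{-1}\,T^{5/8}\,T^{-3/8}).
\]
On $\cU$, the map $T\Sigma(\cdot)$ is uniformly Lipschitz and uniformly positive definite. So the second term in~\eqref{eq:beta} is $O_{\mathrm P}(T^{-1/4})$, while the factor in front of $r$ and the factor $\hat\lambda$ are $1+O_{\mathrm P}(T^{-3/8})$. Also $\sigma^2=\kappa+O(T^{-3/8}\log T)$ on $\cU$. Finally,~\eqref{eq:psi} gives $1\le\psi(\varepsilon_1)/\psi(1-\delta)\le(1-\delta)/\varepsilon_1=1+O(T^{-1/4})$. This proves~\eqref{eq:size}.

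\textit{Gaussian case:} Under $\Pr_\theta$ and for a unit vector $e$, the variable $e^\top\zeta(\theta)=X(g,M)$ has mean zero and variance one. Its cumulant of order $k\ge3$ is
\[
2^{k-1}(k-1)!\tr M^k+2^{k-3}k!\,g^\top M^{k-2}g=O(\|M\|^{k-2}),
\]
which tends to zero uniformly on $\cU$. Thus $\zeta(\theta_T)$ is asymptotically standard normal under $\Pr_{\theta_T}$, for every sequence $\theta_T\in\cU$. Since $\ro{s}{\Sigma}\le\|\zeta\|$ and $\varepsilon_0+\varepsilon_1\to1-\delta$, we get $\limsup_T\sup_{\cU}r^2\le\chi^2_{n_\vartheta}(\delta)$. Together with the previous step, this proves~\eqref{eq:sizeG}. As $\Pr[\theta^\star\in\cC]\to1$, that step also gives $\|\vartheta^\star-\hat\vartheta\|_{\hat\Sigma^{-1}}=\|\zeta(\theta^\star)\|+o_{\mathrm P}(1)$, which proves the last claim.
\end{proof}

\textit{Discussion:}
For Gaussian errors with Kronecker covariance, simultaneous bounds on rank-one contrasts go back to Roy and Bose~\cite{roybose}, and they amount to operator-norm bounds. A general covariance cannot be reduced to this case without loss. For example, let a $2\times2$ error have independent entries, with variance $1$ on the diagonal and $\varepsilon$ off it. In a Kronecker covariance, the product of the two off-diagonal variances equals that of the diagonal ones. Any Kronecker upper bound thus inflates some variance by a factor of at least $1/\varepsilon$.

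The proof of Lemma~\ref{lem:rankone} adapts the power argument of Lata{\l}a and Nayar~\cite[Prop.~6]{latala}; see also~\cite{barvinok}. They count all monomials of degree $q$, which here would involve $n_\vartheta$. Counting monomials in $(a,b)$ removes that dependence.

The matrix $\hat\Sigma$ accounts for the estimation of $\eta$, which~\cite{balim} neglects. If $\eta$ is known, it agrees asymptotically with the inverse observed information used there. The supremum in~\eqref{eq:beta} is a nonconvex problem, and we claim no efficient algorithm for it. Proposition~\ref{prop:finite} remains true for any upper bounds on $\hat\beta$ and $\hat\lambda$.

\section{Robust Controller Synthesis}\label{sec:robust}
This section shows that a design for $\cE$ is valid for every system that satisfies~\eqref{eq:event}. As in~\cite{balim}, the controller is
\begin{equation}\label{eq:ctrl}
x^{\mathrm c}_{t+1}=A_{\mathrm c}x^{\mathrm c}_t+Ly_t,\qquad u_t=Kx^{\mathrm c}_t+\nu_t,\qquad x_0^{\mathrm c}=0,
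\end{equation}
where $\nu_t$ comes from the MPC. The state $\xi_t=[x_t;x_t^{\mathrm c}]$ obeys $\xi_{t+1}=\cA(\vartheta^\star)\xi_t+\cB(\vartheta^\star)\nu_t+[Ew_t;Lv_t]$. We use the matrices
\[
\cA(\vartheta)=\begin{bmatrix}A(\vartheta)&B(\vartheta)K\\LC&A_{\mathrm c}\end{bmatrix},\quad
\cB(\vartheta)=\begin{bmatrix}B(\vartheta)\\0\end{bmatrix},\quad
\cB_{\mathrm p}=\begin{bmatrix}E\\0\end{bmatrix},\quad \cK=\begin{bmatrix}I&0\\0&K\end{bmatrix}.
\]
With $\hat\cA=\cA(\hat\vartheta)$ and $\hat\cB=\cB(\hat\vartheta)$, we have
\begin{equation}\label{eq:lfr}
\cA(\vartheta)\xi+\cB(\vartheta)\nu=\hat\cA\xi+\hat\cB\nu+\cB_{\mathrm p}D(\vartheta-\hat\vartheta)(\cK\xi+[0;\nu]).
\end{equation}
Put $\cW=\diag(E\hat QE^\top,L\hat RL^\top)$ and $Q_\xi=\diag(Q_{\mathrm c},K^\top R_{\mathrm c}K)$.

\begin{assumption}[Robust Design]\label{as:design}
We are given $\cX\succeq0$ with $\tr(Q_\xi\cX)\le\gamma^2$, $\cP\succ0$, $\rho\in(0,1)$, matrices $\bar\Sigma_t\succeq0$ with $\bar\Sigma_0=\diag(\Sigma_{\mathrm x,0},0)$, and a seminorm $\Gamma$ on $\R^n$. For all $\vartheta\in\cE$, $t\in\N$ and $b\in\R^n$, they satisfy
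\begin{subequations}\label{eq:design}
\begin{align}
\cA(\vartheta)\cX\cA(\vartheta)^\top+\cW&\preceq\cX, &\cA(\vartheta)\bar\Sigma_t\cA(\vartheta)^\top+\cW&\preceq\bar\Sigma_{t+1},\label{eq:dual}\\
\cA(\vartheta)^\top\cP\cA(\vartheta)&\preceq\rho^2\cP, &\|\cB_{\mathrm p}D(\vartheta-\hat\vartheta)b\|_\cP&\le\Gamma(b).\label{eq:primal}
\end{align}
\end{subequations}
\end{assumption}
These are the inequalities that the offline design of~\cite[Secs.~5, 6.1 and 6.2]{balim} establishes when it is run on $\cE$. Its matrix-inequality tube and its second-order cone tube are two choices of $\Gamma$. The assumption does not involve $\theta^\star$.

\begin{lemma}\label{lem:transfer}
For any $\vartheta^\star\in\R^{n_\vartheta}$, the following are equivalent:
\begin{enumerate}[label=\alph*),nosep]
\item $\ro{\vartheta^\star-\hat\vartheta}{\hat\Sigma}\le\hat\beta$;
\item for every $b\in\R^n$, some $\vartheta\in\cE$ satisfies $D(\vartheta)b=D(\vartheta^\star)b$;
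\item for every $a\in\R^{\nw}$, some $\vartheta\in\cE$ satisfies $D(\vartheta)^\top a=D(\vartheta^\star)^\top a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For fixed $b$, the set $\{D(\vartheta-\hat\vartheta)b\mid\vartheta\in\cE\}$ is compact and convex, with support function $a\mapsto\hat\beta\|\varphi(a,b)\|_{\hat\Sigma}$. It contains $D(\vartheta^\star-\hat\vartheta)b$ if and only if $a^\top D(\vartheta^\star-\hat\vartheta)b\le\hat\beta\|\varphi(a,b)\|_{\hat\Sigma}$ for all $a$. So a) and b) are equivalent. Exchanging the roles of $a$ and $b$ gives the equivalence with c).
\end{proof}

\begin{proposition}\label{prop:transfer}
If Assumption~\ref{as:design} holds and $\ro{\vartheta^\star-\hat\vartheta}{\hat\Sigma}\le\hat\beta$, then~\eqref{eq:design} also holds at $\vartheta=\vartheta^\star$.
\end{proposition}
\begin{proof}
The bound by $\Gamma$ follows directly from Lemma~\ref{lem:transfer}b). Fix a vector $\xi$. By~\eqref{eq:lfr} and Lemma~\ref{lem:transfer}b) with $b=\cK\xi$, some $\vartheta\in\cE$ has $\cA(\vartheta)\xi=\cA(\vartheta^\star)\xi$. Hence $\|\cA(\vartheta^\star)\xi\|_\cP\le\rho\|\xi\|_\cP$. By Lemma~\ref{lem:transfer}c) with $a=\cB_{\mathrm p}^\top\xi$, some $\vartheta'\in\cE$ has $\cA(\vartheta')^\top\xi=\cA(\vartheta^\star)^\top\xi$. The quadratic forms in~\eqref{eq:dual}, evaluated at $\xi$, therefore take the same values for $\vartheta^\star$ as for $\vartheta'$. Since $\xi$ was arbitrary, the claim follows.
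\end{proof}

\textit{Discussion:}
Property b) is the analogue for convex sets of the reflexive closure of a space of matrices~\cite{larson}. In identification for control, it is known that the image of a parameter ellipsoid can have higher coverage than the ellipsoid itself~\cite{bombois}. Lemmas~\ref{lem:rankone} and~\ref{lem:transfer} quantify this effect for all one-step predictions at once. The transfer relies on $\cX$, $\cP$ and $\bar\Sigma_t$ being independent of $\vartheta$, as they are in~\cite{balim}.

\section{Predictive Control}\label{sec:mpc}
We now recall the MPC problem of~\cite{balim} and prove the closed-loop guarantees.

\subsection{MPC Formulation}
Let $k_j=\Phi^{-1}(p_j)$ in the Gaussian case, and $k_j=\sqrt{p_j/(1-p_j)}$ otherwise. The tightening terms are $c_{j,t}=k_j\|\cK^\top h_j\|_{\bar\Sigma_t}$ and $f_j=\|\cK^\top h_j\|_{\cP^{-1}}$. With horizon $N\ge1$, the problem at time $t$ is
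\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{\nu,\bar\xi,\alpha}\quad&\sum_{i=0}^{N-1}\big(\|\bar\xi_{i|t}\|_{Q_\xi}^2+\|\nu_{i|t}\|_{R_{\mathrm c}}^2\big)+\|\bar\xi_{N|t}\|_{S_\xi}^2\\
\text{s.t.}\quad&\bar\xi_{i+1|t}=\hat\cA\bar\xi_{i|t}+\hat\cB\nu_{i|t},\qquad b_{i|t}=\cK\bar\xi_{i|t}+[0;\nu_{i|t}],\\
&\alpha_{i+1|t}\ge\rho\alpha_{i|t}+\Gamma(b_{i|t}),\\
&h_j^\top b_{i|t}\le1-c_{j,t+i}-f_j\alpha_{i|t}\qquad\text{for all $j$ and }i=0,\dots,N-1,\\
&(\bar\xi_{N|t},\alpha_{N|t})\in\Omega,\qquad(\bar\xi_{0|t},\alpha_{0|t})=(\bar\xi_t,\alpha_t).
\end{aligned}
\end{equation}
We start from $\bar\xi_0=[\mu_{\mathrm x,0};0]$ and $\alpha_0=0$. A minimizer, selected by a fixed rule, defines $\nu_t=\nu_{0|t}$ and $(\bar\xi_{t+1},\alpha_{t+1})=(\bar\xi_{1|t},\alpha_{1|t})$.

\begin{assumption}[Terminal Conditions]\label{as:term}
The set $\Omega$ is compact and $S_\xi\succeq0$. For all $(\xi,\alpha)\in\Omega$ and all $j,t$,
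\[
(\hat\cA\xi,\ \rho\alpha+\Gamma(\cK\xi))\in\Omega,\qquad h_j^\top\cK\xi\le1-c_{j,t}-f_j\alpha,\qquad \|\hat\cA\xi\|_{S_\xi}^2+\|\xi\|_{Q_\xi}^2\le\|\xi\|_{S_\xi}^2 .
\]
\end{assumption}
A design is \emph{admissible} if it satisfies Assumptions~\ref{as:design} and~\ref{as:term}.

\subsection{Theoretical Analysis}
The first theorem treats $\hat\vartheta$, $\hat\Sigma\succ0$, $\hat\beta$, $\hat Q$ and $\hat R$ as given, however they were obtained.

\begin{theorem}\label{thm:det}
Suppose that~\eqref{eq:event} holds, the design is admissible, and~\eqref{eq:mpc} is feasible at $t=0$. Then~\eqref{eq:mpc} is feasible for all $t\in\N$, and the true closed loop satisfies the chance constraints~\eqref{eq:chance} and the cost bound~\eqref{eq:cost}.
\end{theorem}
\begin{proof}
\textit{Recursive feasibility:} A feasible problem has a minimizer, since the cost is coercive in $\nu$ and $0\le\alpha_{i|t}\le\rho^{i-N}\alpha_{N|t}$ with $\Omega$ compact. Shift the minimizer by one step, and append the input $0$ and the pair $(\hat\cA\bar\xi_{N|t},\ \rho\alpha_{N|t}+\Gamma(\cK\bar\xi_{N|t}))$. By Assumption~\ref{as:term}, this candidate is feasible at time $t+1$, and its cost is lower by at least $\|\nu_t\|^2_{R_{\mathrm c}}$. Thus~\eqref{eq:mpc} remains feasible and $\sum_t\|\nu_t\|^2_{R_{\mathrm c}}<\infty$.

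\textit{Chance constraint satisfaction:} Problem~\eqref{eq:mpc} does not use the online measurements, so $\nu_t$ is deterministic given the data. Let $\xi^{\mathrm z}_t=\E\xi_t$ and $\cA^\star=\cA(\vartheta^\star)$. By~\eqref{eq:lfr} and the covariance bounds in~\eqref{eq:event},
\[
\xi^{\mathrm z}_{t+1}-\bar\xi_{t+1}=\cA^\star(\xi_t^{\mathrm z}-\bar\xi_t)+\cB_{\mathrm p}D(\vartheta^\star-\hat\vartheta)b_{0|t},\qquad
\Cov\xi_{t+1}\preceq\cA^\star(\Cov\xi_t)\cA^{\star\top}+\cW .
\]
Proposition~\ref{prop:transfer} and induction give $\|\xi_t^{\mathrm z}-\bar\xi_t\|_\cP\le\alpha_t$ and $\Cov\xi_t\preceq\bar\Sigma_t$. Hence $h_j^\top[x_t;u_t]$ has mean at most $h_j^\top b_{0|t}+f_j\alpha_t\le1-c_{j,t}$ and standard deviation at most $\|\cK^\top h_j\|_{\bar\Sigma_t}$. In the Gaussian case it is normal, which gives~\eqref{eq:chance}. Otherwise, Cantelli's inequality bounds the violation probability by $1/(1+k_j^2)=1-p_j$.

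\textit{Average cost bound:} By Proposition~\ref{prop:transfer}, $\cA^\star$ is Schur stable. Since $\nu_t\to0$, also $\xi_t^{\mathrm z}\to0$. The covariance of $\xi_t$ converges to a matrix $\Sigma_\infty\preceq\sum_{k\ge0}(\cA^\star)^k\cW(\cA^{\star\top})^k\preceq\cX$, where the last step iterates~\eqref{eq:dual} at $\vartheta^\star$. The expected stage cost therefore converges to $\tr(Q_\xi\Sigma_\infty)\le\gamma^2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:info} hold, let $\hat\theta\in\Theta$ be any estimate, and construct $\cE$, $\hat Q$ and $\hat R$ as in Section~\ref{sec:uq}.
\begin{enumerate}[label=\alph*)]
\item With probability at least $\delta$ over the data, the following holds simultaneously for all constraints, costs, initial distributions and admissible designs. If~\eqref{eq:mpc} is feasible at $t=0$, then it is feasible for all $t\in\N$, and the true closed loop satisfies~\eqref{eq:chance} and~\eqref{eq:cost}.
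\item If Assumption~\ref{as:reg} also holds, then $\hat Q\to Q(\eta^\star)$ and $\hat R\to R(\eta^\star)$ in probability, and
\[
\hat\beta^2\le\kappa\Big(5(\nw+\nx+\nuu)+4\log\frac1{1-\delta}+7\Big)+O_{\mathrm P}(T^{-1/4}).
\]
In the Gaussian case, also $\hat\beta^2\le\chi^2_{n_\vartheta}(\delta)+o_{\mathrm P}(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The event~\eqref{eq:event} does not involve the control problem or the design. Part a) thus follows from Proposition~\ref{prop:finite} and Theorem~\ref{thm:det}. Part b) follows from Proposition~\ref{prop:size}, the consistency of $\hat\theta$ shown in its proof, and~\eqref{eq:psibound}.
\end{proof}

\textit{Discussion:}
The shift and tube arguments follow~\cite{balim,hewing,arcari}, and tightening by Cantelli's inequality is standard~\cite{farina}. The new step in Theorem~\ref{thm:det} is Proposition~\ref{prop:transfer}. By~\eqref{eq:seminorm}, the hypothesis $\vartheta^\star\in\cE$ of~\cite{balim} implies the first condition in~\eqref{eq:event}.

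The converse is far from true. Take a regular Gaussian model with $\nx=\nw=50$, $\nuu=10$, $n_\vartheta=3000$ and $\delta=0.95$. The limiting squared radius is at most $569$, whereas $\chi^2_{3000}(0.95)>3000$. By Proposition~\ref{prop:size}, $\cE$ misses $\vartheta^\star$ with limiting probability close to one, and yet Theorem~\ref{thm:main} applies. Since $\hat\Sigma$ scales as $1/T$, a confidence ellipsoid of the same shape needs more than five times as much data to become equally small. For fully parametrized models, this factor grows linearly in $\nx$.

\section{Case Studies}\label{sec:case}
We give two analytical examples. The first shows that the order of the radius cannot be improved in general. The second shows its effect on the required data length.

\subsection{A Lower Bound on the Radius}
\begin{proposition}\label{prop:lower}
For all $\nx\ge2$ and $\nuu\ge1$, there is a Gaussian model with known covariances that satisfies Assumptions~\ref{as:noise}--\ref{as:reg} for $T>\nuu$ and has the following property. Replace $\hat\beta$ in~\eqref{eq:ell} by any radius that converges in probability to a constant $\beta$ with $\beta^2<\chi^2_{n-2}(\delta)$. Then the conclusion of Theorem~\ref{thm:main}a) fails for all large $T$.
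\end{proposition}
\begin{proof}
\textit{Model:} Let $[A(\vartheta),B(\vartheta)]=e_1[0,\,1,\,\vartheta^\top]$, let $\Theta$ be the unit ball of $\R^{n-2}$, and let $\vartheta^\star=0$. Take $E=C=I$ and $Q=R=\sigma_0^2I$. The only constraint is $\Pr[e_1^\top x_t\le1]\ge p$ with $p\in(1/2,1)$, and we choose $\sigma_0>0$ with $\sqrt3\,\sigma_0\Phi^{-1}(p)\le1/2$. The experiment starts at zero, and its input cycles through the coordinate vectors.

Write $\vartheta=(\vartheta_{\mathrm x},\vartheta_{\mathrm u})$ with $\vartheta_{\mathrm u}\in\R^{\nuu}$, and let $y'_t$ be $y_t$ without its first entry. The pairs $(y'_t,\,e_1^\top y_{t+1})$, $1\le t<T$, are Gaussian and independent of each other and of the remaining data. Each has mean $(0,\vartheta_{\mathrm u}^\top u_t)$ and cross-covariance $\sigma_0^2[1;\vartheta_{\mathrm x}]$. So any $\nuu$ consecutive pairs identify $\vartheta$ and have positive definite information. Information and divergence add over independent blocks, and $A(\vartheta)^2=0$. Hence Assumptions~\ref{as:noise}--\ref{as:reg} hold for the maximum likelihood estimate.

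By Proposition~\ref{prop:size} and $\hat\Sigma=O_{\mathrm P}(1/T)$, the event
\[
\|\hat\vartheta\|_{\hat\Sigma^{-1}}>\hat\beta,\qquad\cE\subset\Theta
\]
has limiting probability greater than $1-\delta$. We work on this event.

\textit{Design:} Take $A_{\mathrm c}=0$, $K=0$, $L=0$ and $\Sigma_{\mathrm x,0}=0$. Let $\cX=\bar\Sigma_t=\sigma_0^2\diag(3,I_{\nx-1},0)$ for $t\ge1$, and $\gamma^2=\tr(Q_\xi\cX)$. For a number $\mu\ge3$, take $\cP=\diag(1,\mu^2I)$ and $\rho=\sqrt2/\mu$. Let $\Gamma(b)=\hat\beta\|b''\|_{\hat\Sigma}$, where $b''$ holds the last $n-2$ entries of $b$.

Since $\|\vartheta\|\le1$ on $\cE$, the inequalities~\eqref{eq:design} hold, with $c_{1,t}\le1/2$, $f_1=1$ and $\Gamma(\cK\xi)\le\|\xi\|_\cP/\mu$. As $\rho+1/\mu<1$, the set $\Omega=\{(\xi,\alpha)\mid\alpha\ge0,\ \|\xi\|_\cP+\alpha\le1/2\}$ and the solution of $S_\xi=\hat\cA^\top S_\xi\hat\cA+Q_\xi$ satisfy Assumption~\ref{as:term}.

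\textit{Violation:} Because $\|\hat\vartheta\|_{\hat\Sigma^{-1}}>\hat\beta$, some positive multiple $b''$ of $-\hat\Sigma^{-1}\hat\vartheta$ satisfies $\hat\vartheta^\top b''+\hat\beta\|b''\|_{\hat\Sigma}=-2$. Choose $[\mu_{\mathrm x,0};\nu_{0|0}]=[0;2;b'']$, and set all later inputs to zero. Take $\alpha_{1|0}=\hat\beta\|b''\|_{\hat\Sigma}$. Then $\bar\xi_{1|0}=-\alpha_{1|0}e_1$, so the constraints hold for $i=0,1$. For $i\ge2$, we have $\bar\xi_{i|0}=0$ and may take $\alpha_{i|0}=\rho^{i-1}\alpha_{1|0}$, which is at most $1/2$ for large $\mu$. Thus~\eqref{eq:mpc} is feasible for every $N\ge2$. In the true system, however, $e_1^\top x_1=2+e_1^\top w_0$ for every input. Hence $\Pr[e_1^\top x_1\le1]<1/2<p$.
\end{proof}

For $\delta\ge1/2$, the quantile $\chi^2_{n-2}(\delta)\ge\max\{\chi^2_{n-2}(1/2),\chi^2_1(\delta)\}$ is at least a universal constant times $n+\log\frac1{1-\delta}$. In the Gaussian case, the limit in Theorem~\ref{thm:main}b) is therefore optimal up to a universal factor, in the worst case over models.

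\subsection{Integrators with Unknown Input Matrix}
Consider $x_{t+1}=x_t+Bu_t+w_t$ and $y_t=x_t+v_t$ in $\R^k$, with $\vartheta=\mathrm{vec}\,B$ and $B^\star=I$. The noise is Gaussian, with $Q=I$ and known $0\prec R\preceq I$. The experiment starts at zero, its input cycles through $\sqrt k\,e_1,\dots,\sqrt k\,e_k$, and $k$ divides $T$.

Here $m$ is linear in $\vartheta$ and $S$ is constant. The unconstrained maximum likelihood estimate thus satisfies $\hat\vartheta-\vartheta^\star\sim\mathcal N(0,H^{-1})$ exactly. We take $\hat\Sigma=H^{-1}$, $\hat\beta^2=\psi(1-\delta)$, $\hat Q=Q$ and $\hat R=R$. Lemma~\ref{lem:rankone} gives~\eqref{eq:event} with probability at least $\delta$, with no remainder term, and Theorem~\ref{thm:det} applies.

\begin{proposition}\label{prop:gap}
Let $T\ge250\,\psi(1-\delta)$. On the event~\eqref{eq:event}, Assumption~\ref{as:design} can be satisfied with a finite $\gamma$. If also $T\le\frac34\chi^2_{k^2}(\delta)$, then on the same event the ellipsoid with squared radius $\chi^2_{k^2}(\delta)$ contains a system that is not stabilizable.
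\end{proposition}
\begin{proof}
The variables $y_1,\,y_2-y_1,\dots,y_T-y_{T-1}$ equal $Bu_0,\dots,Bu_{T-1}$ plus noise whose joint covariance lies between $I$ and $5I$. Since $\sum_tu_tu_t^\top=TI$, we get $I/T\preceq\hat\Sigma\preceq5I/T$. As $\hat\beta\sqrt{5/T}\le1/7$, the event~\eqref{eq:event} gives $\|\hat B-I\|\le1/7$. Every $B$ in $\cE$ has $\|B-\hat B\|\le1/7$, so $Z=B\hat B^{-1}-I$ has norm at most $1/6$.

Take $A_{\mathrm c}=-I$, $L=I$ and $K=-\hat B^{-1}$. Put $\tilde x=x-x^{\mathrm c}$ and $\|\xi\|_\cP^2=\|x\|^2+4\|\tilde x\|^2$. The map $\cA(\vartheta)$ sends $(x,\tilde x)$ to $(\tilde x-Zx^{\mathrm c},\,-Zx^{\mathrm c})$, and $\|x^{\mathrm c}\|\le\frac{\sqrt5}2\|\xi\|_\cP$. Hence
\[
\|\cA(\vartheta)\xi\|_\cP\le\|\tilde x\|+\sqrt5\,\|Zx^{\mathrm c}\|\le\tfrac{11}{12}\|\xi\|_\cP .
\]
With $\rho=11/12$, this also gives $\cA(\vartheta)\cP^{-1}\cA(\vartheta)^\top\preceq\rho^2\cP^{-1}$. A large multiple of $\cP^{-1}$ thus serves as $\cX$ and as $\bar\Sigma_t$ for $t\ge1$. For $\Gamma(b)$, take the maximum over $\cE$ in~\eqref{eq:primal}.

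For the second claim, the larger ellipsoid contains the Frobenius ball of radius $\sqrt{4/3}>8/7$ around $\hat B$. The least singular value of $\hat B$ is at most $8/7$, so this ball contains a singular $B$. The pair $(I,B)$ is then not stabilizable.
\end{proof}

For fixed $\delta$, a data length of order $k$ therefore suffices for a certified stabilizing design. From that length up to order $k^2$, the design of~\cite{balim} remains infeasible on the same event. We have not optimized the constants.

\section{Conclusion}\label{sec:conclusion}
The guarantees of D2PC require only a bound on the rank-one contrasts of the model error. Under Assumptions~\ref{as:noise} and~\ref{as:info}, this bound can be certified from finite input--output data, with unknown covariances and non-Gaussian noise. Under Assumption~\ref{as:reg}, the limiting squared radius is governed by $\kappa(\nx+\nuu)$ in place of the number of parameters, and this order is worst-case optimal for Gaussian noise.

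Two limitations remain. The guarantee in Theorem~\ref{thm:main}a) is non-asymptotic, but the size bound in part b) has a remainder whose constant depends on the model and its dimensions. Moreover, the radius~\eqref{eq:beta} is defined by a nonconvex problem. An efficiently computable radius of the same order is an open problem.

\appendix
\section{Auxiliary Lemma}
\begin{lemma}\label{lem:aux}
Let Assumptions~\ref{as:noise}--\ref{as:reg} hold, and let $\bar\ell=\E_{\theta^\star}\ell$. As $T\to\infty$:
\begin{enumerate}[label=\alph*),nosep]
\item $\Lambda=O(1)$, and $H$, $\bar\ell$ and each of their derivatives are $O(T)$, uniformly on $\Theta$.
\item $\ell-\bar\ell$ and its first two derivatives are $O_{\mathrm P}(\sqrt T)$ in the supremum norm on $\Theta$.
\item Uniformly on a fixed ball $\cU$ around $\theta^\star$, $\|H^{-1}\|=O(1/T)$ and $\omega=O(T^{-1/2}\log T)$. Moreover, the matrices in~\eqref{eq:score} with $\|\dot\theta\|_H=1$ satisfy $\|M\|=O(T^{-1/2})$ there.
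\end{enumerate}
\end{lemma}
\begin{proof}
a) By compactness, the spectral radius of $A(\vartheta)$ stays below some $\lambda<1$ on $\Theta$. Cauchy's formula on the circle of radius $\lambda$ shows that $A(\vartheta)^k$ and each of its derivatives are $O(\lambda^k)$, uniformly on $\Theta$. Hence $m$ and each of its derivatives have bounded entries, and the $(t,s)$ blocks of $G$ and of each of its derivatives are $O(\lambda^{|t-s|})$. Also $S\succeq I\otimes R\succeq cI$ for some $c>0$. So $G$, $S$, $S^{-1}$ and each of their derivatives have bounded operator norm. These matrices have size $O(T)$, and a) follows.

b) Each derivative of $\ell-\bar\ell$ at a point of $\Theta$ is a form $X(g,M)$ with $\|g\|=O(\sqrt T)$ and $\|M\|=O(1)$. By Lemma~\ref{lem:var}, its second moment is $O(T)$, uniformly on $\Theta$. Integration gives $\E\|\ell-\bar\ell\|^2_{W^{k,2}(\Theta)}=O(T)$ for each $k$. For $k>n_\theta/2+2$, the Sobolev space $W^{k,2}$ on a bounded convex domain embeds continuously into $C^2$. This proves b).

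c) By a), $H/T$ is uniformly Lipschitz, so the lower bound at $\theta^\star$ extends to a ball $\cU$. There, $\|\dot\theta\|_H=1$ implies $\|\dot\theta\|=O(T^{-1/2})$. Thus $\|M\|$ and all entries of $\dot m$ are $O(T^{-1/2})$.

Halving the index range recursively writes $U/2$ as a sum of at most $\lceil\log_2(T+2)\rceil$ matrices. Each consists of submatrices of $M$ with disjoint rows and columns, and so has norm at most $\|M\|$. Hence $\|U\|=O(T^{-1/2}\log T)$. The blocks have fixed size, so $\|U_t\|_{\mathrm F}$ and $\|M_{tt}\|_{\mathrm F}$ obey the same bound.

It remains to bound $g_t$, for which we use the Combes--Thomas argument. The blocks of $S$ decay exponentially away from the diagonal. With $Z=\diag(\mathrm e^{\varepsilon t}I)_{t=1}^T$ and a small $\varepsilon>0$ independent of $T$, we therefore have $\|Z^{\pm1}SZ^{\mp1}-S\|\le c/2$. It follows that $\|Z^{\pm1}S^{-1}Z^{\mp1}\|\le2/c$, so the $(t,s)$ block of $S^{-1}$ is $O(\mathrm e^{-\varepsilon|t-s|})$. Thus $G^\top S^{-1}$ has bounded absolute row sums, and all entries of $g=G^\top S^{-1}\dot m$ are $O(T^{-1/2})$.
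\end{proof}
\end{document}
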